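\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\Os}{O^{*}}
\newcommand{\Oh}{O^{\sharp}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\cond}{cond}

\title{Low-Rank Adaptation with Weight Decay\\ Can Take Exponential Time on Least Squares}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Convergence rates for Low-Rank Adaptation (LoRA), centralized or decentralized, show that the gradient with respect to the two factors becomes small. Landscape theorems show that, with weight decay and enough rank, every local minimum is as good as full fine-tuning. Together these results suggest that LoRA reaches the full fine-tuning solution in polynomial time. We prove that this is false, even for least squares. For every large $n$ we construct a strongly convex quadratic loss with polynomial condition number, on which LoRA with weight decay needs $e^{\Omega(n)}$ small steps to reach inverse-polynomial accuracy from the standard small random initialization. The bound holds at every rank $r\ge n$, although there are no spurious local minima for $r>n$. It also holds for every bounded minibatch noise, every connected network and every smooth division of the loss among the agents. The same bound follows for overparameterized symmetric matrix sensing, with no weight decay. In contrast, decentralized LoRA without weight decay solves every strongly convex problem in polynomial time at full rank.
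\end{abstract}

\section{Introduction}

LoRA \cite{hu} fine-tunes a weight matrix by training a product $BA$ of two thin factors. In decentralized LoRA (DLoRA), agents also average their factors with their neighbors \cite{ghiasvand}. Saadati et al.\ \cite{decaf} ask whether such training can be as efficient as ordinary decentralized SGD. For bounded factors they prove a rate $O(1/\sqrt{NT})$ with $N$ agents and $T$ iterations. Later work removes the boundedness assumption for a single agent \cite{mu,wang,shou}.

These rates concern the gradient with respect to $(A,B)$. That gradient vanishes at $A=B=0$ for every loss, so it does not measure how well the model has been fine-tuned. Landscape theory appears to supply the missing link. With weight decay, LoRA is a reparameterization of nuclear-norm regularized full fine-tuning, and at sufficiently high rank every stationary point is either optimal or a strict saddle \cite{haeffele,jang}. Gradient noise is widely expected to carry SGD past strict saddles \cite{ge,daneshmand}. This leaves the following question.
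\textit{If the loss is convex and the rank is ample, does LoRA reach the full fine-tuning solution in polynomial time?}

\textbf{Contributions.} We show that it does not.
1) We construct least-squares problems on which LoRA with weight decay takes exponential time, while full fine-tuning takes polynomial time (Theorem~\ref{thm:main}). One loss defeats all ranks $r\ge n$, all bounded noise distributions and all networks, including a single agent.
2) We obtain the same lower bound for gradient descent and SGD on the symmetric factorization $UU^\top$ (Corollary~\ref{cor:sym}).
3) We show that weight decay is responsible. Without it, DLoRA at full rank converges globally in polynomial time under the same noise and heterogeneity (Theorem~\ref{thm:nodecay}).
To our knowledge, these are the first superpolynomial lower bounds for randomly initialized, fully overparameterized factorization of a convex loss. Table~\ref{tab:cmp} compares them with earlier work.

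\begin{table}[ht]
\centering\small
\caption{Time needed by gradient methods. RIP: restricted isometry property.}\label{tab:cmp}
\begin{tabular}{lllll}
\toprule
Result & Objective & Target & Gradients & Time\\
\midrule
\cite{decaf,wang,shou} & LoRA, smooth loss & small factor gradient & stochastic & polynomial\\
\cite{lmz,stoger} & factorized least squares, RIP & global optimum & exact & polynomial\\
\cite{du} & a general nonconvex function & escape from saddles & exact & exponential\\
\midrule
\textbf{Theorem~\ref{thm:main}} & LoRA with decay, least squares & global optimum & exact or stochastic & exponential\\
\textbf{Theorem~\ref{thm:nodecay}} & full-rank LoRA, strongly convex & global optimum & exact or stochastic & polynomial\\
\bottomrule
\end{tabular}
\end{table}

\section{Related Works}

\textbf{Low-Rank Adaptation.}
Mu and Klabjan \cite{mu} prove convergence to stationarity without bounded factors. Wang, Liu and Lui \cite{wang} improve the complexity to $O(\epsilon^{-4})$ with exact gradients and obtain $O(\epsilon^{-8})$ for a normalized stochastic method. Shou and Lei \cite{shou} treat plain SGD. Global results describe the landscape under weight decay \cite{jang,kim,nguyen}. In particular, Kim, Kim and Ryu \cite{kim} argue that zero initialization and weight decay steer LoRA toward the global minimum. We show that the same two ingredients can make the path exponentially slow.

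\textbf{Matrix Factorization.}
Overparameterization removes spurious local minima \cite{haeffele,zhang}. Gradient descent from a small initialization is efficient under RIP \cite{lmz,stoger}, and it behaves like mirror descent when the measurements commute \cite{gunasekar,lwla}. Overparameterization is known to slow a linear rate to a polynomial one \cite{xiong}. From a small initialization the rank tends to increase one unit at a time \cite{lll}, as it does in our example.

\textbf{Saddle Points.}
Our closest predecessor is Du et al.\ \cite{du}, from whom we take the idea of a chain of saddles with geometrically growing escape times. Their function is a piecewise-defined nonconvex function, and their gradients are exact. Here the loss is a convex quadratic, the only nonconvexity is the product $BA$, and gradients may be noisy. Noise added to the parameters does give fast escape \cite{ge,jin}. Minibatch noise in a factorized model is multiplicative, and it has been linked to collapse toward low rank \cite{chen,jacot}. Commutativity also matters for Oja's algorithm, which has low regret on commuting inputs \cite{garber} and linear regret in general \cite{oja}. There an adversary chooses each matrix, whereas our matrices must be gradients of one convex function.

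\section{Preliminaries and Problem Formulation}

\textbf{LoRA.}
We absorb the frozen weights and the scaling factor into the loss, which becomes a function of $W=BA$ with $B\in\R^{d\times r}$ and $A\in\R^{r\times k}$. Put $m=d+k$, and let $V\in\R^{m\times r}$ be $B$ stacked on $A^\top$. We write $\|\cdot\|$ for the spectral or Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm, $\|\cdot\|_*$ for the nuclear norm and $\cond$ for the condition number.

\textbf{Problem Formulation.}
Agent $i\in\{1,\dots,N\}$ holds a loss $f^i$, and $f=\frac1N\sum_i f^i$. For a weight decay $\lambda\in[0,1]$ define
\[
F(A,B)=f(BA)+\tfrac{\lambda}{2}\big(\|A\|_F^2+\|B\|_F^2\big),\qquad \Phi(W)=f(W)+\lambda\|W\|_* .
\]
Then $F(A,B)\ge\Phi(BA)$, with equality if $B^\top B=AA^\top$. By \emph{full fine-tuning} we mean minimizing $\Phi$ directly over $W$.

\section{Main Results}

\textbf{DLoRA.}
All agents start from $B_0=0$ and a common $A_0$. Agent $i$ draws a stochastic gradient $g_t^i$ of $f^i$ at $W_t^i=B_t^iA_t^i$ and updates
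\begin{equation}\label{eq:dlora}
V^i_{t+1}=\sum_j\pi_{ij}V^j_t-\alpha_t\,\cH(g^i_t)V^i_t,\qquad
\cH(g)=\begin{pmatrix}\lambda I&g\\ g^\top&\lambda I\end{pmatrix}.
\end{equation}
The step sizes $\alpha_t$ are deterministic, and $s_t=\sum_{t'<t}\alpha_{t'}$. For $\lambda=0$ this is DLoRA as in \cite{decaf}. For $N=1$ it is SGD on $F$. All proofs are in Appendix~\ref{app}.

\begin{assumption}\label{a:net}
The matrix $(\pi_{ij})$ is symmetric and doubly stochastic, and its restriction to $\mathbf 1^\perp$ has norm at most $\sqrt\rho<1$.
\end{assumption}

\begin{assumption}\label{a:oracle}
For some $G\ge1$, each $\nabla f^i$ is $G$-Lipschitz, $g^i_t$ has mean $\nabla f^i(W^i_t)$ given the past, and $\|g_t^i\|_F\le G(1+\|W_t^i\|_F)$ almost surely.
\end{assumption}

Assumption~\ref{a:oracle} covers exact gradients and minibatch sampling from any finite least-squares data set. The first lemma shows that noise, disagreement and discretization all act on $V$ by multiplication from the left.

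\begin{lemma}\label{lem:avg}
There is an absolute constant $C_0$ with the following property. Let Assumptions~\ref{a:net} and~\ref{a:oracle} hold, let $R\ge1$ and $0<\iota\le\frac12$, and let $\alpha_t\le\frac{1-\sqrt\rho}{\sqrt N}\big(\frac{\iota}{2mGR}\big)^{C_0}$. Given $V_0$, with probability at least $1-\iota$ there is a continuous, piecewise $C^1$ path with $V(0)=V_0$ and product $W(s)$ such that
\begin{equation}\label{eq:flowV}
\dot V=-\big(\cH(\nabla f(W))+E(s)\big)V,\qquad \|E(s)\|\le\iota,\qquad \|V_t^i-V(s_t)\|_F\le\iota\ \text{ for all } i,t,
\end{equation}
as long as $s\le e^m/\iota$ and $\|V(s)\|_F\le R$.
\end{lemma}

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ such that for all $n\ge C$, all $d,k\ge n$ and all $\lambda\in(0,1]$ there is a quadratic $f:\R^{d\times k}\to\R$ with
\[
\lambda m^{-C}I\preceq\nabla^2f\preceq\lambda I,\qquad \|\nabla f(0)\|_F\le2\lambda\sqrt n,
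\]
that has the following property. Take any rank $r\ge n$ and any $N\ge1$. Take any network, any local losses with average $f$, and any stochastic gradients that satisfy Assumptions~\ref{a:net} and~\ref{a:oracle}. Let $A_0$ have independent $\mathcal N(0,\sigma^2)$ entries, and suppose that
\[
0<\sigma^2r\le n^{-C},\qquad \alpha_t\le\frac{1-\sqrt\rho}{\sqrt N}\Big(\frac{\lambda}{mG}\Big)^{C}.
\]
Then, with probability at least $1-1/n$,
\[
\Phi(W^i_t)-\min\Phi\ \ge\ \lambda n^{-C}\qquad\text{for every agent $i$ and every $t$ with } s_t\le e^{n/12}.
\]
\end{theorem}

A strongly convex quadratic is a least-squares loss up to a constant. The bound is on the sum of the step sizes, so it is not an artifact of taking small steps, and it applies in particular to all $t\le e^{n/12}$. For $d=k=n$ the time is exponential in a fixed power of the condition number, and in a fixed power of $\lambda$ divided by the accuracy. The usual regime $r\ll d,k$ is also covered: the standard variance $\sigma^2=1/k$ is admissible once $k\ge rn^C$.

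Neither the landscape nor the convex problem accounts for the delay.

\begin{proposition}\label{prop:easy}
For the loss of Theorem~\ref{thm:main} and $r>n$, every second-order stationary point of $F$ attains $\min\Phi$. Proximal gradient descent on $\Phi$ with step $1/\lambda$ contracts the distance to the minimizer by a factor $1-m^{-C}$ per step.
\end{proposition}

This contraction tolerates gradient errors of inverse-polynomial size. Hence full fine-tuning remains polynomial with minibatches and repeated gossip.

\begin{corollary}\label{cor:sym}
There is an absolute constant $C$ such that for $n\ge C$ there is a quadratic $\tilde f$ on symmetric $n\times n$ matrices, with $n^{-C}I\preceq\nabla^2\tilde f\preceq I$ and $\|\nabla\tilde f(0)\|_F\le1$, for which the following holds. Let $r\ge n$, and let $U_0\in\R^{n\times r}$ have independent $\mathcal N(0,\sigma^2)$ entries with $0<\sigma^2r\le n^{-C}$. Let $U_{t+1}=U_t-\alpha_tg_tU_t$, where $\alpha_t\le(nG)^{-C}$ and $g_t$ estimates $\nabla\tilde f(U_tU_t^\top)$ as in Assumption~\ref{a:oracle}. Then, with probability at least $1-1/n$, we have $\tilde f(U_tU_t^\top)-\min_{X\succeq0}\tilde f(X)\ge n^{-C}$ whenever $s_t\le e^{n/12}$.
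\end{corollary}

Thus the guarantees of \cite{lmz,stoger} have no analogue for general least-squares losses with polynomial dependence on the condition number.

\textbf{Mechanism.}
Under \eqref{eq:flowV} the logarithm of each singular value of $V$ moves at bounded speed. A singular value of size $e^{-D}$ therefore needs time of order $D$ to recover, whatever the noise does. Our loss leads the iterates through saddles of increasing rank. At each saddle one singular value grows while later ones shrink, so the waiting times grow geometrically.

The difficulty is to arrange this with a convex loss. One matrix entry $u$ acts as a clock that releases the singular values in turn. Released singular values push the clock forward, and such positive feedback is not convex. We restore convexity by adding a multiple of $u^2-y$, where $y$ is a diagonal entry that nearly equals $u^2$ along the trajectory. This term has almost no effect on the motion. It does, however, create an unstable direction, in which $y-u^2$ grows. Left alone, that direction would end the chain early.

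We prevent this by coupling the unstable direction weakly to the others. Each time the clock passes an integer, two eigenvectors of the gradient exchange places. The singular value that occupied the unstable direction is carried away from it and is replaced by an exponentially smaller one. This exchange requires gradients that do not commute. The matrix that produces it is the Demkov--Osherov model of one energy level crossing a band of parallel levels \cite{demkov}.

\textbf{DLoRA without weight decay.}
For $\lambda=0$ the matrix $AA^\top-B^\top B$ is nearly conserved, which keeps the singular values of $A$ from collapsing. Min, Vidal and Mallada \cite{min} use this fact for gradient flow. Lemma~\ref{lem:avg} carries their argument over to DLoRA.

\begin{theorem}\label{thm:nodecay}
Let Assumptions~\ref{a:net} and~\ref{a:oracle} hold, let $\lambda=0$ and $r\ge k$, and let $f$ be $\mu$-strongly convex. Suppose that the $k$-th singular value $\varsigma$ of $A_0$ is positive. For $\epsilon>0$ put $\Lambda=\max\{5,m,G,\|A_0\|_F,1/\mu,1/\varsigma,1/\epsilon\}$. Use the constant step $\alpha=(1-\sqrt\rho)N^{-1/2}\Lambda^{-C}$, with $C$ a large absolute constant, and let $T=\lceil\Lambda^5/\alpha\rceil$. Then, with probability at least $1-\epsilon$, $f(W_T^i)-\min f\le\epsilon$ for all $i$.
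\end{theorem}

\textbf{Limitations.}
Theorem~\ref{thm:main} is a worst-case result in exact arithmetic, and its constant $C$ is large. It does not predict how often slow training occurs on real tasks. It does not cover large steps, Adam, noise added directly to the factors, or the SVD consensus step of DeCAF \cite{decaf}. Neither theorem covers $\lambda=0$ with $r<k$.

\section{Conclusions and Broader Impact}

A rate for the factor gradient and a landscape free of spurious minima do not imply that LoRA is efficient. With weight decay, LoRA can be exponentially slower than full fine-tuning on least squares, and extra rank, minibatch noise and collaboration do not remove the gap. A polynomial global guarantee must either use more of the loss than smoothness and strong convexity, or leave the training regime of Theorem~\ref{thm:main}. Theorem~\ref{thm:nodecay} suggests one way to do the latter: keep unused singular values of the factors away from zero. The work is theoretical, and we foresee no direct societal risk.

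\appendix
\section{Additional Analysis}\label{app}

Order symbols applied to vectors or matrices bound their norms. Differential inequalities for norms and extreme eigenvalues hold almost everywhere.

\subsection{Proof for Lemma~\ref{lem:avg}}

Let $\Oh$ hide a fixed power of $2mGR$. Put $\alpha'=(\iota/2mGR)^{C_0}$ and $\Delta=(\alpha')^{1/4}$. We stop the process if some $\|V^i_t\|_F$ exceeds $2R$. Until then $\cH^i_t:=\cH(g^i_t)=\Oh(1)$.

Let $\bar V_t$ be the network average. We claim that $V_t^i=(I+C^i_t)\bar V_t$ with $\sum_iC_t^i=0$. This holds with $C^i_0=0$. Given the claim at time $t$, put $\bar H_t=\frac1N\sum_i\cH_t^i(I+C^i_t)$. Then $\bar V_{t+1}=(I-\alpha_t\bar H_t)\bar V_t$, and the claim holds at time $t+1$ with
\[
C^i_{t+1}=\Big[\sum_j\pi_{ij}C^j_t-\alpha_t\big(\cH^i_t(I+C^i_t)-\bar H_t\big)\Big](I-\alpha_t\bar H_t)^{-1}.
\]
While $c_t=(\sum_i\|C^i_t\|_F^2)^{1/2}\le1$, we have $c_{t+1}\le\sqrt\rho\,c_t+\Oh(\alpha_t\sqrt N)$. By induction $c_t=\Oh(\alpha')$. Hence
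\[
\bar H_t=\cH(\nabla f(\bar B_t\bar A_t))+Z_t+\Oh(\alpha'),\qquad Z_t=\frac1N\sum_i\big(\cH(g^i_t)-\cH(\nabla f^i(W^i_t))\big),
\]
where the $Z_t$ are martingale differences of size $\Oh(1)$.

Cut the iterations into consecutive windows, each with total step $\Delta'\in[\Delta,2\Delta]$. In a window $\sum\alpha_t^2\le2\Delta^5$. Azuma's inequality, applied entrywise, gives $\|\sum\alpha_tZ_t\|\le\Delta^2$ except with probability $2m^2\exp(-\Delta^{-1/2})$, once $C_0$ is large. There are at most $2e^m/(\iota\Delta)$ windows, so the bound holds in all of them with probability at least $1-\iota$.

Within a window, $\bar V$ moves by $\Oh(\Delta)$. The product of the matrices $I-\alpha_t\bar H_t$ over the window is therefore $I-\Delta'(\cH(\nabla f(W'))+\Oh(\Delta))$, where $W'$ is the value of $\bar B\bar A$ at its start. Interpolate $\bar V$ linearly between the ends of the windows, and use the exact flow on an incomplete last window. The resulting path satisfies \eqref{eq:flowV} with both errors $\Oh(\Delta)\le\iota$. In particular, the process is not stopped while $\|V(s)\|_F\le R$. \qed

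\subsection{The hard loss}

Let $K=n-2$ and
\[
\gamma=K^{-b},\qquad \eps=\gamma^5,\qquad \nu=\gamma^{-7},\qquad \delta=\gamma^{20},\qquad \kappa=\frac1{2\eps\delta^2},\qquad \eta=\gamma^{100}.
\]
The symbol $\Os$ hides a factor $K^{c}$, where $c$ is an absolute constant that does not depend on $b$. We fix $b\ge9$ so large that every such factor below is at most $\gamma^{-1/10}$, and then take $K$ large. Note that $\log(1/\gamma)=\Os(1)$.

Write a symmetric $n\times n$ matrix as
\[
X=\begin{pmatrix}a&x^\top\\ x&Y\end{pmatrix},\qquad a\in\R,\quad x\in\R^{K+1},
\]
with $x$ and $Y$ indexed by $0,\dots,K$ and standard basis $e_0,\dots,e_K$. A subscript $+$ on a vector sets its coordinate $0$ to zero, and $\tr_+Y=\sum_{j\ge1}Y_{jj}$. Define
\[
u=\frac{x_0}{\delta},\qquad y=\frac{Y_{00}}{\delta^2},\qquad p=1-a+\nu\tr Y,\qquad
M(u)=\begin{pmatrix}0&\gamma\mathbf 1^\top\\ \gamma\mathbf 1&\diag(u-1,\dots,u-K)\end{pmatrix},
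\]
\[
q(u,y)=\gamma^2(u^2-y)+\eps\Big(\frac{uy}{3}-\frac y2-\frac{3u}{4}\Big)+\gamma^8y^2,
\]
and
\begin{equation}\label{eq:h}
h(X)=\frac{p^2}{2}+\kappa\|x_+\|^2+\frac\kappa2\big(\|Y\|_F^2-Y_{00}^2\big)-\langle M(u),Y\rangle+\delta^2q(u,y).
\end{equation}
The first term makes $a$ grow to $1$ while it shrinks $Y$. The next two cap the growth of the later singular values, the fourth releases them, and the last controls the clock $u$.

The gradient $\Gamma=\nabla h(X)$ has corner entry $\Gamma_{aa}=-p$. Its off-diagonal block $c$ and its lower block are
\begin{align}
c&=\kappa x_++\delta\big(\tfrac12q_u-\eps\kappa\tr_+Y\big)e_0,\label{eq:c}\\
\Gamma_{xx}&=\nu pI+\kappa Y-M(u)+(q_y-\kappa Y_{00})e_0e_0^\top,\label{eq:Gxx}
\end{align}
where $q_u=2\gamma^2u+\eps(y/3-3/4)$ and $q_y=-\gamma^2+\eps(u/3-1/2)+2\gamma^8y$.

Let $\omega_1(u)\ge\dots\ge\omega_{K+1}(u)$ be the eigenvalues of $M(u)$, with unit eigenvectors $\phi_j(u)$. Let $\bar\omega_j(u)$ be the $j$-th largest of the numbers $0,u-1,\dots,u-K$.

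\begin{lemma}\label{lem:h}
The function $h$ is a convex quadratic, $\nabla h$ is $\Os(\kappa)$-Lipschitz, and $\nabla h(0)=\Os(\nu)$. For all $u$,
\[
|\omega_j-\bar\omega_j|\le\gamma\sqrt K,\qquad |\omega_j\langle e_0,\phi_j\rangle|\le\gamma\sqrt K,\qquad \omega_j-\omega_{j+1}\ge\gamma,
\]
and the $\phi_j$ can be chosen smooth with $\|\phi_j'(u)\|\le1/\gamma$.
\end{lemma}

\begin{proof}
The quadratic part of $q$ is $(\gamma^4y+\gamma u/6)^2+\frac{35}{36}\gamma^2u^2$. The quadratic part of $-\langle M(u),Y\rangle$ is $-u\tr_+Y\ge-\frac\kappa2\sum_{j\ge1}Y_{jj}^2-K\eps\delta^2u^2$. Since $K\eps\le\gamma^2/2$, the quadratic part of $h$ is nonnegative. The two bounds on $\nabla h$ follow from \eqref{eq:c} and \eqref{eq:Gxx}.

The first displayed bound is Weyl's inequality. The second is row $0$ of $M\phi_j=\omega_j\phi_j$. For the third, put $d_l=u-l$. The eigenvalues solve $\omega=\gamma^2\sum_l(\omega-d_l)^{-1}$, so they strictly interlace the $d_l$, and the eigenvector of $\omega$ is proportional to $(1,(\gamma/(\omega-d_l))_l)$. Let $\omega>d_j>\omega'$ be adjacent eigenvalues with $\omega-\omega'\le\frac12$. Orthogonality of their eigenvectors gives
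\[
\frac{\gamma^2}{(\omega-d_j)(d_j-\omega')}=1+\sum_{l\ne j}\frac{\gamma^2}{(\omega-d_l)(\omega'-d_l)}\le1+4K\gamma^2\le2 .
\]
Hence $\omega-\omega'\ge\gamma$. The bound on $\phi_j'$ follows from first-order perturbation theory, since $\|M'(u)\|=1$.
\end{proof}

The next result is the core of the paper. The error $E$ may be adversarial and need not be symmetric.

\begin{proposition}\label{prop:flow}
Let $T\le e^{n/12}$. Suppose that on $[0,T]$
\[
\dot X=-HX-XH^\top,\qquad H=\nabla h(X)+E(t),\qquad \|E(t)\|\le\eta,
\]
with $E$ piecewise continuous, $X(0)\succ0$, $\tr X(0)\le\eta^2$ and $\cond X(0)\le1/\gamma$. Then $\tr X\le2$ and $\lambda_{\min}(\nabla h(X))\le-\gamma^9/3$ throughout $[0,T]$.
\end{proposition}

\subsection{Proof for Proposition~\ref{prop:flow}}

By \eqref{eq:Gxx}, $\nu\Gamma_{aa}+(\Gamma_{xx})_{00}=q_y$. If $u,y=\Os(1)$, then $q_y\le-0.9\gamma^2$, so one of these two diagonal entries is at most $-\gamma^9/3$. It therefore suffices to show that $\tr X\le2$ and $u,y=\Os(1)$.

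The matrix $X(t)$ is congruent to $X(0)$, so it is positive definite. Put
\[
\theta=x/a,\qquad v=\theta_0/\delta,\qquad S=Y-a\theta\theta^\top\succ0,\qquad \hat H=H_{xx}-\theta H_{ax}.
\]
Differentiation gives the exact equations
\begin{equation}\label{eq:exact}
\dot a=-2a(H_{aa}+H_{ax}\theta),\qquad
\dot\theta=-H_{xa}-\hat H\theta+H_{aa}\theta-\frac{SH_{ax}^\top}{a},\qquad
\dot S=-\hat HS-S\hat H^\top .
\end{equation}
For the last one, write $S=LXL^\top$ with $L=(-\theta\ \ I)$ and use $LX=(0\ \ S)$.

\textbf{Step 1: the interval $[0,1]$.}
While $\tr X\le\eta^{3/2}$, we have $H=\nabla h(0)+O(\eta)$. Thus $H_{aa}=-1+O(\eta)$, both off-diagonal blocks have norm at most $\delta$, and $H_{xx}=\nu I+O(K)$. Then $\frac{d}{dt}\tr X\le4\tr X$, so $\tr X\le\eta^{3/2}$ on all of $[0,1]$. The ratio $\chi=(\tr Y/a)^{1/2}$ satisfies $\chi(0)\le1/\gamma$ and
\[
\dot\chi\le-(\nu-O(K))\chi+\delta+\delta\chi^2 .
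\]
Hence $\chi\le1/\gamma$ on $[0,1]$ and $\chi(1)\le3\delta/\nu$. Note that $\|\theta\|\le\chi$ and $\|S\|\le a\chi^2$. In particular $\hat H=\nu I+O(K)$, so both extreme eigenvalues of $S$ decay at rate $2\nu+O(K)$. Also $\cond S(0)\le\cond X(0)$. We may assume $T>1$, and at $t=1$ we obtain
\begin{equation}\label{eq:start}
\|\theta\|\le3\delta/\nu,\qquad \kappa\|S\|\le\min\{a,e^{-3\nu/2}\},\qquad \log\cond S=\Os(1).
\end{equation}

\textbf{Step 2: reduced equations.}
Consider the conditions
\begin{equation}\label{eq:boot}
a\le2,\qquad |v|\le K,\qquad (\nu+\kappa a)\|\theta_+\|\le\delta/\gamma,\qquad \kappa\|S\|\le8Ka,\qquad \kappa S_{00}\le\gamma^{3/2}.
\end{equation}
They hold strictly at $t=1$. Suppose that they hold on $[1,\tau]$ with $\tau\le T$. We will show that they hold strictly there, so by continuity they hold on $[1,T]$. All statements below are restricted to $[1,\tau]$.

From \eqref{eq:boot} we get $\theta=\Os(\delta)$, $\tr Y=\Os(\delta^2)$, $c=\Os(\delta/\gamma)$ and
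\begin{equation}\label{eq:uy}
u=av,\qquad y=av^2+O(\eps\gamma),\qquad \kappa\tr_+Y=\kappa\tr S+O(\gamma).
\end{equation}
The first equation in \eqref{eq:exact} becomes $\dot a=2a(1-a+\zeta)$ with $|\zeta|\le\delta$, so $a\le1+\delta$. Thus \eqref{eq:boot} implies $\tr X\le2$ and $u,y=\Os(1)$, as required.

Substitute $Y=S+a\theta\theta^\top$ into \eqref{eq:Gxx}. The large terms cancel in $\Gamma_{xx}-\theta c^\top$, because
\[
\kappa a\big(\theta\theta^\top-\theta_0^2e_0e_0^\top-\theta\theta_+^\top\big)=\kappa a\theta_0\theta_+e_0^\top=\Os(\delta^2/\gamma).
\]
Therefore
\begin{equation}\label{eq:Hhat}
\hat H=\nu pI+\kappa S-M(u)+(q_y-\kappa S_{00})e_0e_0^\top+\Os(\delta^2/\gamma),\qquad
\dot\theta=-c-\hat H\theta-p\theta+\Os(\delta^2).
\end{equation}
Coordinates $1,\dots,K$ give $\dot\theta_+=-(\kappa a+(\nu+1)p)\theta_++\Os(\delta)$. Since $p\ge1-a$, the damping coefficient is at least $(\nu+\kappa a)/2$. Since also $\dot a\le3a$, the quantity $(\nu+\kappa a)\|\theta_+\|$ decreases whenever it exceeds $\delta/(2\gamma)$. So the third condition in \eqref{eq:boot} is strict.

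In coordinate $0$, the two terms containing $\kappa S_{00}$ cancel. Using $\|\theta_+\|\le\delta\eps\gamma$, we find
\[
\dot v=-\tfrac12q_u-vq_y+\eps\kappa\tr_+Y-(\nu+1)pv+\Os(\eps\gamma).
\]
With \eqref{eq:uy}, this becomes
\begin{equation}\label{eq:v}
\dot v=\eps\Big[\kappa\tr S+\frac38-\frac{av^2-v}{2}\Big]-(\nu+1-\gamma^2)(1-a)v+\Os(\eps\gamma).
\end{equation}

Let $t_*$ be the first time at which $a=\frac12$, and let $t_0=t_*+\log(1/\delta)$. Then $a$ increases before $t_*$, $a\ge\frac12$ after $t_*$, and $|1-a|\le2\delta$ after $t_0$. By \eqref{eq:Hhat}, $\frac d{dt}\log\|S\|\le-2\nu p+\Os(1)$. This bound is negative before $t_*$, so the fourth condition in \eqref{eq:boot} is strict up to $t_*$. Afterwards the bound is $\Os(1)$, because $p\ge-\delta$. Likewise, \eqref{eq:v} keeps $|v|\le\eps$ before $t_*$ and gives $\frac d{dt}|v|\le\Os(\eps)$ afterwards. Since $t_0-t_*=\Os(1)$,
\begin{equation}\label{eq:t0}
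\kappa\|S\|\le e^{-\nu}\quad\text{and}\quad v=\Os(\eps)\qquad\text{on }[1,t_0].
\end{equation}

Define $\psi(t)=0$ for $t\le t_0$ and $\psi(t)=v(t)-v(t_0)$ for $t\ge t_0$. Then $u=\psi+\Os(\eps)$ and $\dot\psi=\Os(\eps)$. We arrive at the system
\begin{align}
\dot S&=JS+SJ^\top-2\kappa S^2,\qquad J=M(\psi)-\nu pI+\Os(\gamma^{3/2}),\label{eq:S}\\
\dot\psi&=\eps\Big[\kappa\tr S+\frac38-\frac{\psi(\psi-1)}2+\Os(\gamma)\Big]\qquad(t\ge t_0).\label{eq:psi}
\end{align}

\textbf{Step 3: exact diagonalization.}
The eigenvalues of $S$ are far smaller than the error in $J$, so we must diagonalize \eqref{eq:S} exactly. We use the standard fixed-point argument for exponential dichotomies \cite{coppel}.

Let $\Theta(t)$ be the orthogonal matrix with columns $\phi_j(\psi(t))$. By Lemma~\ref{lem:h}, $\dot\Theta=\Os(\eps/\gamma)$. Hence
\[
\Theta^\top J\Theta-\Theta^\top\dot\Theta=\diag(\omega_j(\psi)-\nu p)+\hat E,
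\]
where every absolute row sum of $\hat E$ is at most some $e_*=\Os(\gamma^{3/2})$. For each $j$ we seek a vector $\xi=\xi^j(t)$ with $\xi_j=1$ and
\begin{equation}\label{eq:xi}
\dot\xi_i=(\omega_i-\omega_j)\xi_i+(\hat E\xi)_i-\xi_i(\hat E\xi)_j\qquad(i\ne j).
\end{equation}
We impose $\xi_i(1)=0$ for $i>j$ and $\xi_i(\tau)=0$ for $i<j$. Integrate the linear part forward in the first case and backward in the second. In both cases it decays at rate at least $\gamma$. On the set $\sup_t\|\xi\|_\infty\le1$, the remaining terms are bounded by $2e_*$ and are $3e_*$-Lipschitz. The integral equation is therefore a contraction, and its solution satisfies $|\xi_i|\le2e_*/\gamma=\Os(\gamma^{1/2})$ for $i\ne j$.

Let $\Psi=\Theta\,(\xi^1\cdots\xi^{K+1})$, $\tilde\omega_j=\omega_j-\nu p+(\hat E\xi^j)_j$ and $\Omega=\diag(\tilde\omega_j)$. Then $\dot\Psi=J\Psi-\Psi\Omega$, and $\|\Psi^\top\Psi-I\|\le\vartheta$ for some $\vartheta=\Os(\gamma^{1/2})$. By \eqref{eq:S}, the matrix $Z=\Psi^\top(\kappa S)^{-1}\Psi$ solves the linear equation
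\[
\dot Z=-\Omega Z-Z\Omega+2\Psi^\top\Psi .
\]
Let $z_j^\pm$ solve
\[
\dot z=2(\tilde\omega_j-z)z,\qquad z_j^+(1)=\kappa\lambda_{\max}(S(1)),\qquad z_j^-(1)=\kappa\lambda_{\min}(S(1)).
\]
Then $\frac d{dt}(1/z)=-2\tilde\omega_j/z+2$. Variation of constants gives $(1-\vartheta)\diag(1/z_j^+)\preceq Z\preceq(1+\vartheta)\diag(1/z_j^-)$, that is,
\begin{equation}\label{eq:sand}
\frac{\Psi\diag(z_j^-)\Psi^\top}{1+\vartheta}\ \preceq\ \kappa S\ \preceq\ \frac{\Psi\diag(z_j^+)\Psi^\top}{1-\vartheta}.
\end{equation}

We call the pair $z_j^\pm$ \emph{level} $j$, and record four facts.
\begin{itemize}
\item Since $\tilde\omega_j\ge\tilde\omega_{j+1}$, we have $z_j^+\ge z^+_{j+1}$.
\item By \eqref{eq:start} and the linear equation for $1/z$, we have $z_j^+\ge z_j^-\ge e^{-\Os(1)}z_j^+$.
\item The argument for \eqref{eq:t0} gives $z_j^+\le e^{-\nu}$ on $[1,t_0]$.
\item Since $\tilde\omega_j\le K+1$, we have $z_j^+\le K+1$. So $\kappa\|S\|\le2K$, and the fourth condition in \eqref{eq:boot} is also strict after $t_*$.
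\end{itemize}

\textbf{Step 4: the waiting times grow geometrically.}
For $t\ge t_0$ we have $\tilde\omega_j=\bar\omega_j(\psi)+\Os(\gamma)$. Call level $j$ \emph{settled} if both $z_j^\pm$ are within $\gamma^{1/2}$ of $\psi-j$.

Suppose that $\psi\ge j+\frac14$, so that $\bar\omega_j=\psi-j$. While $z_j^\pm\le0.04$, its logarithm grows at rate at least $0.4$. Once $z_j^\pm\ge0.04$ it stays so, and the deviation $\zeta=z_j^\pm-(\psi-j)$ obeys $\dot\zeta=-2z_j^\pm\zeta+\Os(\gamma)$. This proves:
\begin{quote}
$(\ast)$ While $\psi\ge j+\frac14$, a settled level $j$ stays settled. If $z_j^+\ge e^{-D}$ with $D\ge0$, then level $j$ settles within time $2.5D+\Os(1)$.
\end{quote}

For $1\le\ell\le K-2$, let $t_\ell$ be the first time at which $\psi=\ell+\frac34$. Call $[t_{\ell-1},t_\ell]$ \emph{stage} $\ell$, and put
\[
D_\ell=-\log z^+_\ell(t_{\ell-1}),\qquad D'_\ell=-\log z^+_{\ell+1}(t_{\ell-1})\ge D_\ell .
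\]
We prove by induction that at time $t_{\ell-1}$ all levels $j<\ell$ are settled, $D_\ell\ge\nu/2$ and $D_\ell'\ge\nu$. This holds for $\ell=1$.

During stage $\ell$ put $w=\psi-\ell$. It starts at $-1$ if $\ell=1$, and at $-\frac14$ otherwise. For $-1\le w\le\frac34$,
\begin{equation}\label{eq:rates}
\bar\omega_\ell=\max(w,0),\qquad \bar\omega_{\ell+1}=\min(w,0)\le0,\qquad \bar\omega_{\ell+2}=w-1\le-\tfrac14 .
\end{equation}
In particular, $\log z_\ell^+$ grows at rate at most $1.6$.

\emph{Upper bound on the duration.} Consider the initial part of the stage on which $z^+_{\ell+1}\le\gamma^2$. We have $\sum_{j<\ell}(\psi-j)-\psi(\psi-1)/2=-w(1+w)/2$. While the levels $j<\ell$ are settled, \eqref{eq:psi} and \eqref{eq:sand} therefore give
\begin{equation}\label{eq:drift}
z_\ell^--0.01\ \le\ \frac{\dot w}{\eps}-\Big(\frac38-\frac{w(1+w)}2\Big)\ \le\ z_\ell^++0.01 .
\end{equation}
Hence $\dot w\ge0.2\eps$ on a neighborhood of $[-1,\frac14]$. So $w$ increases to $\frac14$ within time $7/\eps$ and never falls below $\frac14$ again. By $(\ast)$, the levels $j<\ell$ remain settled.

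Until $w=\frac14$, the quantity $\log z_\ell^+$ changes by $O(1/\eps)$. By $(\ast)$, level $\ell$ then settles within time $2.5D_\ell+\Os(1/\eps)$, unless the stage ends first. After that, \eqref{eq:drift} gives $\dot w\ge0.3\eps$. Since $1/\eps=\gamma^2\nu$, the part of the stage under consideration lasts at most $3D_\ell$. During this time \eqref{eq:rates} gives
\begin{equation}\label{eq:rec1}
-\log z^+_{\ell+1}\ge D_\ell'-\Os(\gamma)D_\ell\ge0.99D'_\ell .
\end{equation}
So $z^+_{\ell+1}$ never reaches $\gamma^2$, and these conclusions hold on the whole stage.

\emph{Lower bound on the duration.} At $w=\frac58$ the bracket in \eqref{eq:drift} equals $-\frac{17}{128}$. Thus $z_\ell^+\ge0.1$ when $w$ first reaches $\frac58$. Consequently
\begin{equation}\label{eq:dur}
t_\ell-t_{\ell-1}\ge(D_\ell-3)/1.6\ge D_\ell/2 .
\end{equation}
Moving from $w=\frac58$ to $w=\frac34$ takes time at least $1/\Os(\eps)$, so level $\ell$ is settled at $t_\ell$ by $(\ast)$. By \eqref{eq:rates}, $-\log z_{\ell+2}^+$ increases at rate at least $0.49$ throughout the stage, from a value at least $D'_\ell$. Together with \eqref{eq:rec1}, this gives
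\[
D_{\ell+1}\ge0.99D'_\ell,\qquad D'_{\ell+1}\ge D'_\ell+D_\ell/5,
\]
which completes the induction.

It follows that $D'_{\ell+2}\ge1.19D'_\ell$. By \eqref{eq:dur}, completing stage $K-2$ would take time at least
\[
0.49\,\nu\cdot1.19^{\lfloor(K-4)/2\rfloor}>e^{n/12}\ge\tau .
\]
So that stage is not completed, and $\psi<K-\frac54$ on $[1,\tau]$. The second condition in \eqref{eq:boot} is therefore strict.

\textbf{Step 5: the entry $S_{00}$ stays small.}
It remains to check the last condition in \eqref{eq:boot}. By \eqref{eq:sand},
\[
\kappa S_{00}\le2\sum_jz_j^+\langle e_0,\Psi_j\rangle^2,\qquad \Psi_j=\sum_i\xi^j_i\phi_i .
\]
Levels with $z_j^+\le\gamma^2$ contribute $\Os(\gamma^2)$.

Suppose instead that $z_j^+(t)>\gamma^2$. By Step 4, $z_j^+\le e^{-\nu/3}$ until $\psi$ first reaches $j+\frac14$, and $\psi$ never returns below this value. Level $j$ first exceeds $\gamma^2$ during stage $j$, when $\log z_j^+$ grows at rate at most $1.6$. Hence $\psi\ge j+\frac14$ on all of $[t-\nu/10,t]$. On this interval $\omega_j\ge\frac15$, and $\omega_j-\omega_i\ge\frac15$ for $i>j$. For $i>j$, equation \eqref{eq:xi} then gives
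\[
|\xi_i^j(t)|\le e^{-\nu/50}+10e_*\le\gamma .
\]
For $i\le j$, Lemma~\ref{lem:h} gives $|\langle e_0,\phi_i\rangle|\le5\gamma\sqrt K$. Therefore $\langle e_0,\Psi_j\rangle=\Os(\gamma)$.

Altogether $\kappa S_{00}=\Os(\gamma^2)<\gamma^{3/2}$. All five conditions in \eqref{eq:boot} are strict, which proves the proposition. \qed

\subsection{Proof for Theorem~\ref{thm:main}}

It suffices to treat $\lambda=1$. The general case follows by multiplying $f$ by $\lambda$: dividing all losses by $\lambda$, multiplying the steps by $\lambda$ and setting the decay to $1$ leaves \eqref{eq:dlora} unchanged and replaces $G$ by $G/\lambda$.

Let $W_1$ be the upper-left $n\times n$ block of $W$. With $\beta=\gamma^{50}$ and $\mu=m^{-150b-10}$, define
\begin{equation}\label{eq:f}
f(W)=\beta\,h\Big(\frac{W_1+W_1^\top}2\Big)-\tr W_1+\frac\mu2\|W\|_F^2 .
\end{equation}
Lemma~\ref{lem:h} gives the stated bounds on $\nabla^2f$ and $\nabla f(0)$. Apply Lemma~\ref{lem:avg} with $\iota=\mu$ and $R=m$.

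\textbf{Coordinates.}
Let $B_1$ and $A_1^\top$ be the first $n$ rows of $B$ and $A^\top$. Put $P=(B_1+A_1^\top)/2$ and $Q_1=(B_1-A_1^\top)/2$. Let $Q$ consist of $Q_1$ followed by the remaining rows of $V/\sqrt2$. Then $V\mapsto\sqrt2\,(P;Q)$ is an orthogonal change of coordinates. With $X=PP^\top$, the symmetric part of $W_1$ is $X-Q_1Q_1^\top$. Writing $\Gamma=\nabla h(X-Q_1Q_1^\top)$ and $\Sigma=\diag(2I-\beta\Gamma,I)$, equation \eqref{eq:flowV} becomes
\[
\dot P=(E_{11}-\beta\Gamma)P+E_{12}Q,\qquad \dot Q=(E_{22}-\Sigma)Q+E_{21}P .
\]
The errors include the last term of \eqref{eq:f}, and they satisfy $\|E_{ij}\|\le\mu':=\mu m^2$.

\textbf{Initialization.}
The matrix $P(0)=-Q_1(0)$ has independent $\mathcal N(0,\sigma^2/4)$ entries. By Markov's inequality, each of the bounds
\[
\|P(0)\|_F^2\le\sigma^2rn^2,\qquad \|V_0\|_F^2\le4\sigma^2rkn
\]
fails with probability at most $1/(4n)$. The distance from a row of $P(0)$ to the span of the other rows is distributed as $\frac\sigma2\chi_l$, with $l=r-n+1\ge r/n$ degrees of freedom. For $\zeta\le\frac12$, the Chernoff bound gives $\Pr(\chi_l^2\le\zeta^2l)\le(\zeta\sqrt e)^l\le2\zeta$. The smallest singular value is at least the smallest of these distances divided by $\sqrt n$. Taking $\zeta=1/(8n^2)$, we get $\sigma_{\min}(P(0))\ge\sigma\sqrt r/(16n^3)$ except with probability $1/(4n)$.

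So, for $C$ large, with probability at least $1-1/n$ the conclusion of Lemma~\ref{lem:avg} holds together with
\[
\tr X(0)\le\eta^2,\qquad \cond X(0)\le256n^8\le1/\gamma,\qquad \|V_0\|_F\le\min\{\sqrt m,\ 32m^4\sigma_{\min}(P(0))\}.
\]

\textbf{Reduction to Proposition~\ref{prop:flow}.}
Consider an initial interval of times $s\le e^{n/12}$ on which
\begin{equation}\label{eq:boot2}
\|V\|_F\le m,\qquad \tr X\le3,\qquad \|Q_1\|_F\le2\eta,\qquad \sigma_{\min}(P)\ge\tfrac12e^{-s/2}\sigma_{\min}(P(0)).
\end{equation}
There $\|\beta\Gamma\|=\Os(\beta\kappa)\le\frac1{10}$, so $\Sigma\succeq I$. Let $\Xi$ solve
\[
\dot\Xi=(E_{22}-\Sigma)\Xi+E_{21}-\Xi(E_{11}-\beta\Gamma+E_{12}\Xi),\qquad \Xi(0)=0 .
\]
While $\|\Xi\|\le1$ we have $\frac d{ds}\|\Xi\|\le-\frac12\|\Xi\|+\mu'$, so $\|\Xi\|\le2\mu'$ throughout. The remainder $Q'=Q-\Xi P$ satisfies $\dot Q'=(E_{22}-\Sigma-\Xi E_{12})Q'$. Hence $\|Q'\|_F\le e^{-s/2}\|V_0\|_F$, and $\|Q'P^\top X^{-1}\|\le64m^4$. It follows that
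\[
\dot X=-HX-XH^\top,\qquad H=\beta\Gamma-E_{11}-E_{12}(\Xi+Q'P^\top X^{-1})=\beta\Gamma+O(\mu m^6).
\]
Moreover $\Gamma=\nabla h(X)+\Os(\kappa\eta^2)$. By the choice of $\mu$, we get $\|H-\beta\nabla h(X)\|\le\beta\eta$. Thus Proposition~\ref{prop:flow} applies in the time variable $\beta s\le e^{n/12}$.

The proposition gives $\tr X\le2$. Since $\|H\|\le\frac15$, we have $\sigma_{\min}(P)\ge e^{-s/5}\sigma_{\min}(P(0))$. From $\frac d{ds}\|Q_1\|_F\le-\|Q_1\|_F+2\mu'm$ we get $\|Q_1\|_F<2\eta$. From $Q=\Xi P+Q'$ we get $\|Q\|_F\le1+\sqrt m$, and so $\|V\|_F<m$. All conditions in \eqref{eq:boot2} are strict, so they hold up to $s=e^{n/12}$.

\textbf{Suboptimality.}
At each time $s_t\le e^{n/12}$, Proposition~\ref{prop:flow} provides a unit vector $e\in\R^n$ with $e^\top\nabla h(X)e\le-\gamma^9/3$. Let $D\in\R^{d\times k}$ be $ee^\top$ padded with zeros. Since $\|W_t^i-W(s_t)\|_F\le3m\mu$, equation \eqref{eq:f} gives
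\[
\langle\nabla f(W^i_t),D\rangle\le-1-\beta\gamma^9/3+\beta\eta+O(\mu m^2)\le-1-\gamma^{60}.
\]
The function $f$ is $1$-smooth and $\|D\|_*=\|D\|_F=1$. Therefore $\Phi(W^i_t+\gamma^{60}D)\le\Phi(W^i_t)-\gamma^{120}/2$, which proves the theorem. \qed

\subsection{Proofs for Proposition~\ref{prop:easy} and Corollary~\ref{cor:sym}}

\begin{proof}[Proof of Proposition~\ref{prop:easy}]
The first claim is the standard rank-deficiency argument \cite{haeffele}. Take $\lambda=1$ and put $g=\nabla f(BA)$. Stationarity means that $gA^\top=-B$ and $B^\top g=-A$. Hence $B^\top B=AA^\top$ and $\langle g,BA\rangle=-\|B\|_F^2=-\|BA\|_*$. By \eqref{eq:f}, the last $d-n$ rows $B_2$ of $B$ satisfy $B_2(\mu AA^\top+I)=0$, so they vanish. As $r>n$, some unit vector $\xi$ has $B\xi=0$, and then $A^\top\xi=0$.

For unit vectors $e,e'$, moving to $(A+\tau\xi e'^\top,B+\tau e\xi^\top)$ changes $F$ by $\tau^2(1+e^\top ge')+O(\tau^4)$. Second-order stationarity thus gives $\|g\|\le1$. So $-g$ is a subgradient of the nuclear norm at $BA$, and $F(A,B)=\Phi(BA)=\min\Phi$.

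The second claim holds because the gradient step is a $(1-\mu)$-contraction and the proximal map is nonexpansive.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:sym}]
Take $\tilde f=\beta h+\frac\mu2\|\cdot\|_F^2$, with $\beta,\mu$ as in \eqref{eq:f} for $m=2n$. The proof of Lemma~\ref{lem:avg} applies with $N=1$, with $U$ in place of $V$, and with $\cH(g)=g$. It yields a path whose Gram matrix solves $\dot X=-HX-XH^\top$ with $\|H-\beta\nabla h(X)\|\le\beta\eta$ while $\tr X\le3$. The initialization bounds are as above, so Proposition~\ref{prop:flow} applies. Adding $\gamma^{60}ee^\top$ to $U_tU_t^\top$ keeps it positive semidefinite and lowers $\tilde f$ by at least $\gamma^{120}/2$.
\end{proof}

\subsection{Proof for Theorem~\ref{thm:nodecay}}

Apply Lemma~\ref{lem:avg} with $R=4\Lambda^2$ and $\iota=\Lambda^{-20}$. Consider times $s\le2\Lambda^5$ up to which $\|V\|_F\le R$. The unperturbed flow conserves $AA^\top-B^\top B$. Under \eqref{eq:flowV} this matrix therefore changes by at most $2\iota R^2s\le\min(1,\varsigma^2/2)$ in nuclear norm. It starts at $A_0A_0^\top$, so
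\[
\sigma_k(A)^2\ge\varsigma^2/2,\qquad B^\top B\preceq AA^\top+I,\qquad \|A\|_F^2\le\|B\|_F^2+\Lambda^2+1 .
\]
Put $g=\nabla f(W)$ and $D(s)=f(W)-\min f$. Strong convexity gives $\|g\|_F^2\ge2\mu D$, and hence
\[
\dot D\le-\|gA^\top\|_F^2+2\iota R^2\|g\|_F\le-\frac{\varsigma^2}4\|g\|_F^2+\frac{4\iota^2R^4}{\varsigma^2}\le-\frac{D}{2\Lambda^3}+\Lambda^{-25}.
\]
Since $D(0)\le G^2/(2\mu)\le\Lambda^3$, we obtain $D(s)\le\Lambda^3e^{-s/(2\Lambda^3)}+2\Lambda^{-22}$.

Strong convexity then gives $\|W\|_F\le3\Lambda^2$. Moreover
\[
\|B\|_F^4/d\le\|B^\top B\|_F^2\le\|W\|_F^2+\|B\|_F^2,
\]
so $\|B\|_F^2\le4\Lambda^3$ and $\|V\|_F^2\le10\Lambda^3<R^2$. Thus the estimates hold for all $s\le2\Lambda^5$. At $s_T\in[\Lambda^5,2\Lambda^5]$ they give $D\le\epsilon/2$. Finally, $\|W_T^i-W(s_T)\|_F\le3R\iota$, which changes $f$ by less than $\epsilon/2$. \qed

\end{document}
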